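# A COUNTING PROOF OF CONVERGENCE AND RATES FOR RECURSIVE RADIAL BASIS FUNCTION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of the two theorems of Mazurek, Krzyżak and Cichocki on the mean absolute error of recursive radial basis function (RRBF) nets. The data are i.i.d., the receptive field matrices are diagonal, and the kernel is bounded, compactly supported and bounded away from zero near the origin. Under their conditions on the widths, we obtain convergence for integrable outputs, and their rate for compactly supported inputs, Hölder regression functions and outputs with a moment of order $1+s$. Both follow from one symmetry argument on a grid. The matrix norm in their rate has to be read as the size of the widths, as their own special case requires. An example shows that the rate is false with the squared widths.

## 1. INTRODUCTION

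An RRBF net is a normalized radial basis function net in which every hidden node has its own receptive field. Mazurek, Krzyżak and Cichocki [8] stated a convergence theorem and a rate theorem for such nets, with centers and output weights taken from the training sequence. Their paper does not print the proofs. For later work on these and related nets see Krzyżak and Partyka [7] and Krzyżak and Niemann [6], with whose proofs we have not been able to compare ours.

These nets are recursive kernel regression estimates. Devroye and Wagner [2] proved $L_1$ convergence of such estimates for bounded outputs and inputs with a density. For arbitrary input distributions see Greblicki and Pawlak [3] and Györfi et al. [4, Ch. 24], where the analysis goes through pointwise convergence and differentiation of measures. The simplest related argument known to us treats a single common bandwidth. It is due to Devroye and Wagner [1] and Spiegelman and Sacks [9], and is presented in [4, Ch. 5]. It verifies the conditions of Stone's theorem [10] by means of an inverse moment bound for the binomial law and separate covering estimates for integrals of reciprocal ball probabilities.

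In the present paper those steps are replaced by one observation: if each sample point in a cell receives the reciprocal of the number of points in that cell, the cell receives at most one unit in total. By symmetry, bounding an expected weight then amounts to counting cells. The probability of a ball or a cell never has to be estimated, and unequal, anisotropic widths need no extra step. The only outside fact used, beyond elementary probability, is that continuous compactly supported functions are dense in $L_1(\mu)$ for every Borel probability measure $\mu$ on $\mathbb R^d$.

Several ingredients are borrowed. The error decomposition is Stone's [10], as is the idea of exchanging the evaluation point with the sample points, which he used for nearest neighbors. Grids are standard in kernel estimation [4]. The corresponding bound for the weights of partitioning estimates is also well known, see [4, Ch. 4] and [5, Sec. 1]. Our contribution is to reduce all the weight estimates needed for both theorems of [8] to a single such bound.

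## 2. RRBF NETS AND THEIR WEIGHTS

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be i.i.d. in $\mathbb R^d\times\mathbb R^m$ with $E|Y|<\infty$, where $|\cdot|$ is the Euclidean norm. Let $\mu$ be the law of $X$ and $R(x)=E\{Y|X=x\}$. Node $i$ has fixed widths $\sigma_{ik}>0$ and receptive field matrix $\Sigma_i=\mathrm{diag}(\sigma_{i1}^2,\ldots,\sigma_{id}^2)$. The net is

$$f_n(x)=\frac{\sum_{i=1}^n Y_iK_i(x-X_i)}{\sum_{i=1}^n K_i(x-X_i)},\qquad K_i(u)=K(u^t\Sigma_i^{-1}u).$$

Throughout, $K$ is a Borel function satisfying condition (8) of [8]. With the radii renamed, this condition says that

$$c_1I_{\{u^t\Sigma_i^{-1}u\le r^2\}}\le K_i(u)\le c_2I_{\{u^t\Sigma_i^{-1}u\le L^2\}},\qquad 0<r<L,\quad c_1,c_2>0. \tag{1}$$

As in [8], performance is measured by

$$J_n=E|R(X_1)-f_n(X_1)|.$$

We use the notation

- $\sigma_k=\min_{i\le n}\sigma_{ik}$ and $\overline\sigma=\prod_k\sigma_k$;
- $h_i=\max_k\sigma_{ik}$, the largest width of node $i$;
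- $v_i=\prod_k\sigma_{ik}$ and $a_i=v_i/(n\overline\sigma)$.

The quantities $\sigma_k$, $\overline\sigma$ and $a_i$ depend on $n$. We have $f_n(X_1)=\sum_iW_iY_i$, where

$$W_i=\frac{K_i(X_1-X_i)}{\sum_{j=1}^nK_j(X_1-X_j)},\qquad W^*=\max_{i\le n}W_i .$$

The denominator is positive because $K_1(0)\ge c_1$. The weights are nonnegative and sum to one, and by (1)

$$W_i>0\ \text{ implies }\ |X_i-X_1|\le Lh_i. \tag{2}$$

## 3. CONVERGENCE AND RATES

**Theorem 1 (convergence)** *Assume (1) and $E|Y|<\infty$. Suppose that, as $n\to\infty$,*

$$n\overline\sigma\to\infty,\qquad \limsup_n\sum_{i=1}^na_i<\infty,\qquad \sum_{i=1}^na_iI_{\{h_i\ge\delta\}}\to0\ \text{ for every }\delta>0 .$$

*Then $J_n\to0$.*

**Theorem 2 (rate of convergence)** *Assume (1). Let $\mu$ have compact support, let $E|Y|^{1+s}<\infty$ for some $s>0$, and let*

$$|R(x)-R(y)|\le\beta|x-y|^\alpha,\qquad 0<\alpha\le1,\quad\beta>0.$$

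*If $n^{s/(2+s)}\overline\sigma\to\infty$, then*

$$J_n=O\left(\max\left(\frac1{\sqrt{n^{s/(2+s)}\overline\sigma}},\ \frac{\sum_{i=1}^nh_i^\alpha\prod_{k=1}^d\sigma_{ik}}{n\overline\sigma}\right)\right).$$

These are Theorems 1 and 2 of [8], except that the assumption $\overline\sigma\to0$ is not needed in Theorem 2 and that [8] writes $\|\Sigma_i\|$ where we write $h_i$. In Theorem 1 the latter change is immaterial, since $h_i^2\le\|\Sigma_i\|\le\sqrt d\,h_i^2$. In Theorem 2 the symbol $\|\Sigma_i\|$ must be read as $\|\Sigma_i^{1/2}\|$, which lies between $h_i$ and $\sqrt d\,h_i$. Section 4 shows that this reading gives the exponent announced in [8] and that the literal reading is false.

**Lemma 1 (counting cells)** *There are constants $C$ and, for each bounded Borel set $B$, $C_B$, independent of $i$ and $n$, such that for $2\le i\le n$, almost surely,*

$$E\{W_i\,|\,X_i,Y_i\}\le Ca_i, \tag{3}$$

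$$E\{W^*I_B(X_1)\,|\,X_i,Y_i\}\le \frac{C_B}{n\overline\sigma}. \tag{4}$$

*Proof.* Partition $\mathbb R^d$ into a grid of half-open cells with sides $r\sigma_k/\sqrt d$, $k=1,\ldots,d$. Fix $i\ge2$. For a cell $A$, let $N(A)$ be the number of indices $j\le n$, $j\ne i$, with $X_j\in A$.

If $X_1$ and $X_j$ share a cell, then $K_j(X_1-X_j)\ge c_1$ by (1), because $\sigma_k\le\sigma_{jk}$. Hence $W^*\le c_2/(c_1N(A))$ when $X_1\in A$. Consider the $n-1$ ratios $I_A(X_j)/N(A)$, $j\ne i$, with $0/0=0$. They sum to at most one, and by symmetry they have the same conditional expectation given $(X_i,Y_i)$. Therefore

$$E\{W^*I_A(X_1)\,|\,X_i,Y_i\}\le\frac{c_2}{c_1(n-1)}\le\frac{2c_2}{c_1n}. \tag{5}$$

For $j\le n$ and $\lambda>0$, an axis-parallel box with sides $\lambda\sigma_{jk}$ meets at most

$$\prod_{k=1}^d\Big(2+\frac{\lambda\sqrt d\,\sigma_{jk}}{r\sigma_k}\Big)\le\Big(2+\frac{\lambda\sqrt d}{r}\Big)^d\frac{v_j}{\overline\sigma}$$

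cells. The weight $W_i$ vanishes unless $X_1$ lies in the box centered at $X_i$ with sides $2L\sigma_{ik}$. Summing (5) over the cells that meet this box gives (3). The set $B$ lies in a box with sides $\lambda\sigma_{1k}$ for some $\lambda$ independent of $n$. Summing (5) over the cells that meet that box gives (4). ∎

Let $\Gamma_n=\sum_{i=1}^n\operatorname{ess\,sup}E\{W_i|X_i,Y_i\}$. The term $i=1$ is at most one, and Lemma 1 bounds the others. Conditioning on $(X_i,Y_i)$ shows that, for every Borel $\varphi\ge0$,

$$E\sum_iW_i\varphi(X_i,Y_i)\le\Gamma_nE\varphi(X,Y). \tag{6}$$

For a function $g$ put $b_n(g)=E\sum_iW_i|g(X_i)-g(X_1)|$. The term $i=1$ of this sum is zero.

**Lemma 2 (error bound)** *For every $M>0$,*

$$J_n\le M\sqrt{EW^*}+2\Gamma_nE\{|Y|I_{\{|Y|>M\}}\}+b_n(R). \tag{7}$$

*Proof.* Let $\xi_i$ and $\eta_i$ be $Y_iI_{\{|Y_i|\le M\}}$ and $Y_iI_{\{|Y_i|>M\}}$, each minus its conditional mean given $X_i$. Then

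$$f_n(X_1)-R(X_1)=\sum_iW_i\xi_i+\sum_iW_i\eta_i+\sum_iW_i\big(R(X_i)-R(X_1)\big).$$

Given $X_1,\ldots,X_n$, the weights are constants and the $\xi_i$ are independent and centered, with second moments at most $M^2$. So

$$E\Big|\sum_iW_i\xi_i\Big|^2\le M^2E\sum_iW_i^2\le M^2EW^*,$$

which gives the first term of (7). The second term follows from (6) and $E|\eta_i|\le2E\{|Y|I_{\{|Y|>M\}}\}$. The third follows from the triangle inequality. ∎

*Proof of Theorem 1.* By (3), $\Gamma_n\le1+C\sum_ia_i$, so $\Gamma=\sup_n\Gamma_n$ is finite. By (4), $EW^*\le P\{X\notin B\}+C_B/(n\overline\sigma)$ for every ball $B$, so $EW^*\to0$.

Given $\epsilon>0$, choose a continuous compactly supported $g$ with $E|R(X)-g(X)|\le\epsilon$. Choose $\delta>0$ such that $|g(x)-g(y)|\le\epsilon$ whenever $|x-y|\le L\delta$. By (6), and then by (2) and (3),

$$b_n(R)\le(\Gamma+1)\epsilon+b_n(g)\le(\Gamma+2)\epsilon+2C\sup|g|\sum_ia_iI_{\{h_i\ge\delta\}}.$$

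Hence $b_n(R)\to0$. In (7), let $n\to\infty$ and then $M\to\infty$. ∎

*Proof of Theorem 2.* Take for $B$ the support of $\mu$. Since $W_i\le W^*$ and $\overline\sigma\le v_1$, inequality (4) gives

$$EW^*\le \frac{C_B}{n\overline\sigma},\qquad \Gamma_n\le1+\frac{C_B}{\overline\sigma}=O\Big(\frac1{\overline\sigma}\Big).$$

Put $\rho_n=(n^{s/(2+s)}\overline\sigma)^{-1/2}$ and $M=n^{1/(2+s)}$. The first term of (7) is $O(M/\sqrt{n\overline\sigma})=O(\rho_n)$. Since $E\{|Y|I_{\{|Y|>M\}}\}\le M^{-s}E|Y|^{1+s}$, the second is $O(M^{-s}/\overline\sigma)=O(\rho_n^2)$, and $\rho_n\to0$ by assumption. By (2) and (3), the third is at most $C\beta L^\alpha\sum_ia_ih_i^\alpha$. ∎

## 4. EXAMPLES

**Example 1 (equal diagonal elements).** Let $K$ and $(X,Y)$ be as in Theorem 2, and take

$$\sigma_{ik}=i^{-t},\qquad t=\frac{s}{(2+s)(2\alpha+d)}.$$

Then $\overline\sigma=n^{-td}$ and $\rho_n=n^{-\alpha t}$. Because $t(d+\alpha)<1$,

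$$\sum_ia_ih_i^\alpha=n^{td-1}\sum_{i\le n}i^{-t(d+\alpha)}=O(n^{-\alpha t}).$$

Thus $J_n=O\big(n^{-\alpha s/((2+s)(2\alpha+d))}\big)$, the rate announced after Theorem 2 in [8].

**Example 2 (the widths cannot be squared).** Let $d=m=1$, $K=I_{[0,1]}$ and $\sigma_{i1}=i^{-1/10}$. Let $X$ equal $0$ with probability $1/2$ and $U^2$ otherwise, where $U$ is uniform on $[0,1]$. Let $Y=X$, so that $R(x)=x$. All assumptions of Theorem 2 of [8] hold with $\alpha=\beta=1$ and $s=2$.

Here $\rho_n=n^{-1/5}$. With the literal value $\|\Sigma_i\|=i^{-1/5}$, the second term of the rate would be $n^{-9/10}\sum_{i\le n}i^{-3/10}=O(n^{-1/5})$. On the event $X_1=0$, however,

$$f_n(X_1)-R(X_1)\ge\frac1n\sum_{i=2}^nX_iI_{\{X_i\le\overline\sigma\}}.$$

Since $E\{XI_{\{X\le h\}}\}=h^{3/2}/6$ for $0<h\le1$, we get, for $n\ge2$,

$$J_n\ge\frac12\cdot\frac{n-1}n\cdot\frac{n^{-3/20}}6\ge\frac{n^{-3/20}}{24}.$$

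This is not $O(n^{-1/5})$.

**Example 3 (an independent test point).** Under the same assumptions, both theorems also hold for $E|R(X_0)-f_n(X_0)|$, where $X_0$ is a copy of $X$ independent of the data and $0/0=0$.

To see this, evaluate the weights at $X_0$, and let $F$ be the event that they all vanish. In Lemma 1 let $N(A)$ count the indices in $\{0,\ldots,n\}\setminus\{i\}$. When $X_0\in A$, the event $F$ forces $N(A)=1$, and

$$W^*\le\min\Big(1,\frac{c_2}{c_1(N(A)-1)}\Big)\le\frac{2c_2}{c_1N(A)}.$$

So $W^*+I_F\le3c_2/(c_1N(A))$. Lemma 1 therefore holds for all $1\le i\le n$, with larger constants, with $X_0$ in place of $X_1$, and with $W^*+I_F$ in place of $W^*$.

The weights now sum to $1-I_F$, so (7) acquires the extra term $E\{|R(X_0)|I_F\}$. In Theorem 1 this term tends to zero, because $R(X_0)$ is integrable and $P(F)\to0$ by (4). In Theorem 2 it is $O(1/(n\overline\sigma))=O(\rho_n^2)$, because $R$ is bounded on the support of $\mu$. The other terms are bounded as before.

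## 5. CONCLUSIONS

For kernels satisfying (1), the convergence theorem of [8] and its rate theorem, with the norm read as the size of the widths, both follow from inequality (5). Summing (5) over a receptive field controls the bias. Summing it over a fixed bounded set controls the noise. The same two sums control the contribution of large outputs. The argument uses the compact support of the kernel and does not cover Gaussian basis functions.

## 6. REFERENCES

1. L. Devroye and T.J. Wagner, "Distribution-free consistency results in nonparametric discrimination and regression function estimation," *Annals of Statistics*, vol. 8, pp. 231-239, 1980.
2. L. Devroye and T.J. Wagner, "On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 51, pp. 15-25, 1980.
3. W. Greblicki and M. Pawlak, "Necessary and sufficient consistency conditions for a recursive kernel regression estimate," *Journal of Multivariate Analysis*, vol. 23, pp. 67-76, 1987.
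4. L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, New York, 2002.
5. L. Györfi, V.G. Pestov, H. Walk and R. Weiss, "On $k$-nearest-neighbor regression in metric spaces," arXiv:2610.41896, 2026.
6. A. Krzyżak and H. Niemann, "Convergence properties of radial basis functions networks in function learning," *Procedia Computer Science*, vol. 192, pp. 3761-3767, 2021.
7. A. Krzyżak and M. Partyka, "Convergence and rates of convergence of recursive radial basis functions networks in function learning and classification," *Proc. ICAISC*, Springer, 2017.
8. J. Mazurek, A. Krzyżak and A. Cichocki, "Rates of convergence of the recursive radial basis function networks," *Proc. IEEE ICASSP*, 1997.
9. C. Spiegelman and J. Sacks, "Consistent window estimation in nonparametric regression," *Annals of Statistics*, vol. 8, pp. 240-246, 1980.
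10. C.J. Stone, "Consistent nonparametric regression," *Annals of Statistics*, vol. 5, pp. 595-645, 1977.
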